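# Necessary and sufficient conditions for Berry–Esseen bounds in scalar linear stochastic approximation with Markovian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the bias-corrected Polyak–Ruppert average of a one-dimensional linear recursion with step sizes $\epsilon_0k^{-\alpha}$, $1/2<\alpha<1$, driven by an ergodic Markov chain with one-step domination. Cai, Qin and Zhang obtained the normal approximation rate $n^{-\alpha/2}$ from fourth moments. We determine exactly which tails permit which rate. Suppose that the random slope $a$ has positive mean and a moment of some order above one, and that the noise $\delta$ at the root is square integrable with positive long-run variance. For $0<\gamma<1/2$, the Kolmogorov error is $O(n^{-\gamma})$ if and only if the stationary tails of $a$ and $\delta$ are $O(x^{-(2+2\gamma)/(1+\alpha)})$ and $O(x^{-2-2\gamma})$, respectively. For $\gamma=1/2$ the criterion also requires bounded truncated third moments of $\delta$. In particular, the rate $n^{-1/2}$ allows a slope of infinite variance. Asymptotic normality holds if and only if the tail of $a$ is $o(x^{-2/(1+\alpha)})$. We also compute the leading error term when a power tail of the slope dominates, and show that domination after several steps cannot replace domination after one.

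*MSC:* 60F05, 60J10, 62L20. *Keywords:* Berry–Esseen bound, lower bound, Polyak–Ruppert averaging, Markov chain, heavy tails.

## 1. Introduction

Stochastic approximation, introduced by Robbins and Monro [16], finds the root of a mean field from a stream of noisy evaluations. Ruppert [17] and Polyak and Juditsky [15] showed that averaging the iterates gives an asymptotically normal and efficient estimator. Confidence intervals based on this limit are only as accurate as the normal approximation, so it matters which features of the noise determine that accuracy.

We study the scalar linear recursion

$$
\theta_k=\theta_{k-1}-\epsilon_k\{a(X_k)\theta_{k-1}-b(X_k)\},\qquad \epsilon_k=\epsilon_0k^{-\alpha},\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k. \tag{1.1}
$$

Here $\epsilon_0>0$, $1/2<\alpha<1$, $\theta_0$ is deterministic, and $(X_k)$ is a Markov chain with invariant law $\pi$. With $\bar a=\int a\,d\pi>0$, the target is $\theta^*=\bar a^{-1}\int b\,d\pi$. Noise enters additively through $\delta=a\theta^*-b$ and multiplicatively through $h=a-\bar a$.

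For bounded independent coefficients, Butyrin et al. [6] obtained the rate $n^{-\alpha/2}$ with the finite-sample variance. Butyrin, Moulines, Naumov and Samsonov [5] improved this to the optimal $n^{-1/2}$ in any fixed dimension. For bounded Markovian coefficients, Samsonov et al. [18] and Wu, Wei and Rinaldo [20] reached $n^{-1/4}$, up to logarithms, for the uncorrected average. Zhang and Xie [21] proved sharp Wasserstein bounds of that order for uniformly Lipschitz updates. When the additive noise has infinite variance, stable limits appear [4, 19].

Our starting point is the paper of Cai, Qin and Zhang [7]. They assume that the transition kernel is dominated by a multiple of $\pi$ and that $a,b\in L^4(\pi)$. For an explicit bias $\beta_n$ and scale $\widetilde\sigma_n$, they consider

$$
T_n=\frac{\sqrt n(\bar\theta_n-\theta^*-\beta_n)}{\widetilde\sigma_n},\qquad \mathcal E_n=\sup_{z\in\mathbb R}|\mathbb P(T_n\le z)-\Phi(z)|, \tag{1.2}
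$$

where $\Phi$ is the standard normal distribution function, and prove $\mathcal E_n=O(n^{-\alpha/2})$.

We keep their statistic and their assumption on the chain, and find how far the rate and the moment condition can be improved. Assume only that $a$ has a moment of order above one, that $\delta\in L^2(\pi)$, and that the long-run variance is positive. Then each row below is an equivalence, valid for every such model.

| Conclusion | Tail of $a$ | Tail of $\delta$ |
|---|---|---|
| $\mathcal E_n\to0$ | $o(x^{-2/(1+\alpha)})$ | no further condition |
| $\mathcal E_n=O(n^{-\gamma})$, $0<\gamma<1/2$ | $O(x^{-(2+2\gamma)/(1+\alpha)})$ | $O(x^{-2-2\gamma})$ |
| $\mathcal E_n=O(n^{-1/2})$ | $O(x^{-3/(1+\alpha)})$ | $O(x^{-3})$, with bounded truncated third moments |

The conditions on $\delta$ are those found by Ibragimov [11] for sums of independent, identically distributed variables. The conditions on $a$ depend on the step size, and all of them allow infinite variance. To our knowledge these criteria are new even for independent observations.

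The exponents have a simple explanation. At times of order $n$, the error $\theta_k-\theta^*$ has size $n^{-\alpha/2}$. One slope of size $n^{(1+\alpha)/2}$ therefore moves $T_n$ by a constant, and the expected number of such slopes is about $n\,\pi(|a|>n^{(1+\alpha)/2})$.

Our proof is Fourier-analytic. It uses Poisson equations as in [3, 7], the linearized iterate of [1], and Nagaev's Fourier operators [13]. High frequencies are handled by conditioning on the complement of separated blocks, an idea used in [9, 12]. The main new step compares an exact martingale representation of the average with a sum of independent variables. The comparison is accurate enough to give both directions of the equivalence.

Section 2 states the results and Section 3 proves them from five lemmas. The appendices contain the proofs of the lemmas.

## 2. Main results

The chain $(X_k)_{k\ge0}$ takes values in a standard Borel space, with kernel $P$ and initial law $\nu$. Write $\pi f=\int f\,d\pi$.

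**Assumption 2.1.** The chain is aperiodic and positive Harris recurrent, and $P(x,\cdot)\le K\pi$ for all $x$ and some $K<\infty$.

**Remark 2.1.** There are $C<\infty$ and $\rho\in(0,1)$ such that, for all $x$ and all measurable $B$,

$$
|P^j(x,B)-\pi(B)|\le C\rho^j\pi(B),\qquad j\ge1. \tag{2.1}
$$

This is Lemma A.1 of [7]. For a direct argument, note that $\sup_x\|P^{j+1}(x,\cdot)-\pi\|_{TV}\le K\int\|P^j(y,\cdot)-\pi\|_{TV}\,\pi(dy)\to0$. The chain is therefore uniformly ergodic, and we apply this to $P1_B\le K\pi(B)$. Consequently $v_f=\sum_{j\ge1}P^jf$ is bounded for every centered $f\in L^1(\pi)$.

**Assumption 2.2.** We have $a\in L^{p_0}(\pi)$ for some $p_0\in(1,2]$, $b\in L^1(\pi)$, $\bar a>0$, $\delta\in L^2(\pi)$, and $\Gamma:=\pi(\delta^2)+2\pi(\delta v_\delta)>0$.

The centering and scale in (1.2) are those of [7]. With $\kappa=\pi(\delta v_h)$, they are given by

$$
q_k=\epsilon_k\sum_{j=k}^n\prod_{l=k+1}^j(1-\bar a\epsilon_l),\qquad
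\beta_n=\frac\kappa n\sum_{k=1}^{n-1}q_k\epsilon_k,\qquad
\widetilde\sigma_n^2=\frac1n\operatorname{Var}_\pi\Big(\sum_{k=1}^nq_k\delta(X_k)\Big).
$$

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $0<\gamma\le1/2$ and put*

$$
r=2+2\gamma,\qquad p=\frac{2+2\gamma}{1+\alpha}. \tag{2.2}
$$

*The following statements are equivalent.*

*(i) $\mathcal E_n=O(n^{-\gamma})$ for some initial law $\nu$.*

*(ii) $\mathcal E_n=O(n^{-\gamma})$ uniformly in $\nu$.*

*(iii) As $x\to\infty$,*

$$
\pi(|a|>x)=O(x^{-p}),\qquad \pi(|\delta|>x)=O(x^{-r}), \tag{2.3}
$$

*and, when $\gamma=1/2$, also*

$$
\sup_{x>0}\big|\pi(\delta^31_{\{|\delta|\le x\}})\big|<\infty. \tag{2.4}
$$

Taking $\gamma=\alpha/2$ and $\gamma=1/2$ gives the exact scope of the bound in [7].

**Corollary 2.2.** *Under Assumptions 2.1 and 2.2, $\mathcal E_n=O(n^{-\alpha/2})$ if and only if*

$$
\pi(|a|>x)=O(x^{-(2+\alpha)/(1+\alpha)})\quad\text{and}\quad\pi(|\delta|>x)=O(x^{-2-\alpha}).
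$$

*If $a\in L^{3/(1+\alpha)}(\pi)$ and $\delta\in L^3(\pi)$, and in particular if $a,b\in L^4(\pi)$, then $\mathcal E_n=O(n^{-1/2})$.*

No tail condition guarantees a faster rate, since a bounded independent model has error of exact order $n^{-1/2}$ [5, Proposition 2.3].

The next lower bound needs no regularity of the tails.

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and fix $\nu$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $x\ge1$,*

$$
\mathbb P(|T_n|>cx)\ge c\min\big\{1,\ n\,\pi\big(n^{-\alpha/2}|a|+|\delta|>x\sqrt n\big)\big\}. \tag{2.5}
$$

*Moreover, $\mathcal E_n\to0$ if and only if $\pi(|a|>x)=o(x^{-2/(1+\alpha)})$.*

When a power tail of the slope dominates, the error can be computed. Let $N$ be standard normal. For $1<p<2$ define, with $\pi=3.14\ldots$ in the second formula,

$$
C_p=\int_0^\infty\frac{\sin x}{x^p}\,dx>0,\qquad \Psi_p(z)=\frac1\pi\int_0^\infty t^{p-1}e^{-t^2/2}\sin(tz)\,dt.
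$$

**Theorem 2.4.** *Suppose that Assumptions 2.1 and 2.2 hold, fix $\nu$, and let $0<\gamma<1/2$, with $p,r$ as in (2.2). If $x^p\pi(|a|>x)\to c_a\in(0,\infty)$ and $\pi(|\delta|>x)=o(x^{-r})$, then, uniformly in $z$,*

$$
\mathbb P(T_n\le z)=\Phi(z)-\omega n^{-\gamma}\Psi_p(z)+o(n^{-\gamma}),\qquad
\omega=\frac{c_aC_p\,\mathbb E|N|^p}{1-\alpha p/2}\Big(\frac{\epsilon_0}{2\bar a}\Big)^{p/2}.
$$

*Hence $n^\gamma\mathcal E_n\to\omega\sup_z|\Psi_p(z)|>0$.*

The constant $\omega$ depends neither on the additive noise nor on the temporal dependence of the chain.

**Remark 2.2.** In scalar least squares, $a=u^2$ and $\delta=-u\varsigma$, where $u$ is the covariate and $\varsigma$ is the regression error. Let $\varsigma$ be bounded. Under Assumptions 2.1 and 2.2, asymptotic normality is then equivalent to $\pi(|u|>x)=o(x^{-4/(1+\alpha)})$. The rate $n^{-1/2}$ is equivalent to $\pi(|u|>x)=O(x^{-6/(1+\alpha)})$.

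Finally, two natural relaxations of Assumption 2.1 fail.

**Proposition 2.5.** *Fix $\epsilon_0$ and $\alpha$. There are stationary models with $\bar a>0$, $|b|=|\delta|=1$, $\Gamma=1$ and $\kappa=0$ that have the following properties for all large $n$.*

*(i) For any given $m\ge2$ and $p>1$, we have $P^m(x,\cdot)=\pi$ for all $x$, the tail of $a$ is $O(x^{-p})$, and $\mathcal E_n\ge c(n\log n)^{-p/(2m)}$.*

*(ii) We have $P(x,\cdot)\ge\pi/2$ for all $x$, the slope $a$ has an exponential moment, and $\mathcal E_n\ge n^{-C/\log\log n}$.*

Thus Theorem 2.1 fails under two-step domination: take $m=2$ and $p=3/(1+\alpha)$. The theorem of [7] fails under eight-step domination: take $m=8$ and $4<p<8\alpha$. The mechanism is related to the instability of random products with unbounded Markovian factors discussed in [8].

## 3. Proofs of main results

Assumptions 2.1 and 2.2 are in force except in Section 3.6. The positive constants $c,C$ may change from line to line. In the lemmas they do not depend on $n$, $\nu$, time indices or Fourier variables, and $n$ is always taken large. We write $\mathcal F_k=\sigma(X_0,\dots,X_k)$ and $\operatorname{osc}f=\|f-\pi f\|_\infty$.

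We use two classical inequalities.

- **von Bahr–Esseen [2].** For martingale differences $Z_j$ and $1\le q\le2$, $\mathbb E|\sum Z_j|^q\le2\sum\mathbb E|Z_j|^q$.
- **Esseen [14, Chapter V].** Let $F$ be a distribution function. Let $G$ have bounded variation, a bounded derivative, and the same limits as $F$ at $\pm\infty$. With hats denoting Fourier–Stieltjes transforms, $\|F-G\|_\infty\le C\int_{-T}^T|\hat F(t)-\hat G(t)|\,|t|^{-1}dt+C\|G'\|_\infty/T$.

### 3.1. Main idea of the proof of Theorem 2.1

Put $\Delta_k=\theta_k-\theta^*$ and $S_n=\sum_{k=1}^n\Delta_k$, so that $\Delta_k=(1-\epsilon_ka(X_k))\Delta_{k-1}-\epsilon_k\delta(X_k)$. Let

$$
\Pi_{j,k}=\prod_{l=j+1}^k(1-\epsilon_la(X_l)),\qquad \bar\Pi_{j,k}=\prod_{l=j+1}^k(1-\bar a\epsilon_l).
$$

The variables

$$
d_k=\delta(X_k)+v_\delta(X_k)-v_\delta(X_{k-1}),\qquad \xi_k=h(X_k)+v_h(X_k)-v_h(X_{k-1})
$$

are martingale differences, and $\mathbb E_\pi d_1^2=\Gamma$. They differ from $\delta(X_k)$ and $a(X_k)$ by bounded amounts. Domination therefore bounds their conditional moments and tails, given $\mathcal F_{k-1}$, in terms of those of $\delta$ and $a$ under $\pi$. Define

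$$
W_k=-\sum_{j=1}^kq_jd_j,\qquad J_k=-\sum_{j=1}^k\epsilon_j\bar\Pi_{j,k}d_j,\qquad \sigma_n^2=\frac\Gamma n\sum_{k=1}^nq_k^2 .
$$

We will show that $S_n-n\beta_n$ is within a constant of a martingale $M_n$ whose increments are close to $-q_k(d_k+\xi_kJ_{k-1})$.

Let $(d^*,\xi^*)$ have the stationary law of $(d_1,\xi_1)$ and be independent of the chain. Set

$$
\psi(y)=e^{\mathrm iy}-1-\mathrm iy,\qquad Y_k=-q_k(d^*+\xi^*J_{k-1}),\qquad
\Lambda_n(t)=\sum_{k=1}^n\mathbb E\psi\Big(\frac{tY_k}{\sqrt n}\Big)+\frac{\sigma_n^2t^2}2 .
$$

The characteristic function of $M_n/\sqrt n$ will be close to $e^{-\sigma_n^2t^2/2}(1+\Lambda_n(t))$, as it would be for a sum of independent copies of the $Y_k$. Upper bounds on $\Lambda_n$ give sufficiency. A positivity property of $\Lambda_n(2t)-4\Lambda_n(t)$ gives necessity.

Throughout, $s=t/\sqrt n$, $t_k=-sq_k$ and $\varphi(u)=\mathbb Ee^{\mathrm iud^*}$. We have the identity

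$$
\psi(x+y)-\psi(x)=(e^{\mathrm iy}-1)e^{\mathrm ix}-\mathrm iy=\mathrm iy(e^{\mathrm ix}-1)+\psi(y)e^{\mathrm ix}. \tag{3.1}
$$

Since $\mathbb EJ_{k-1}=0$, it gives $\Lambda_n=\Lambda_n^{(1)}+\Lambda_n^{(2)}$, where

$$
\Lambda_n^{(1)}(t)=\sum_{k=1}^n\Big\{\varphi(t_k)-1+\frac{\Gamma t_k^2}2\Big\},\qquad
\Lambda_n^{(2)}(t)=\sum_{k=1}^n\mathbb E\big[\psi(t_k\xi^*J_{k-1})e^{\mathrm it_kd^*}\big].
$$

Note that $|\psi(y)|\le2\min(|y|,y^2)$ and $|e^{\mathrm iy}-1|^2\le2|\psi(y)|$. For martingale differences $y_j$, telescoping gives

$$
\mathbb E\big|e^{\mathrm i\sum y_j}-1\big|^2=2\operatorname{Re}\big(1-\mathbb Ee^{\mathrm i\sum y_j}\big)\le2\sum\mathbb E|\psi(y_j)|. \tag{3.2}
$$

### 3.2. Preliminary lemmas

Write $G_{j,k}=\exp(-c\sum_{l=j+1}^k\epsilon_l)$, with a generic $c>0$, so that $|\bar\Pi_{j,k}|\le CG_{j,k}$. The following step-size estimates are standard; compare [15, Lemma 1] and [7, Lemma A.2]. For fixed $u\ge0$,

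$$
\sum_{j=1}^k\epsilon_j^{1+u}G_{j,k}\le C\epsilon_k^u,\qquad \sum_{k\ge j}G_{j,k}\le\frac C{\epsilon_j},\qquad \frac1{\epsilon_k}\sum_{j=1}^k\epsilon_j^2\bar\Pi_{j,k}^2\to\frac1{2\bar a}. \tag{3.3}
$$

Also $\bar aq_k=1-\bar\Pi_{k,n}+o(1)$ as $k\to\infty$, uniformly in $n\ge k$. All of these follow by comparison with exponential integrals in the variable $\sum\epsilon_l$, because $\log(\epsilon_{l-1}/\epsilon_l)=o(\epsilon_l)$. Together with $q_{k-1}/\epsilon_{k-1}=1+(1-\bar a\epsilon_k)q_k/\epsilon_k$, they give

$$
|q_k|\le C,\qquad |q_k-q_{k-1}|\le C\epsilon_k,\qquad q_k\ge c\quad\text{for } C\le k\le n-n^\alpha, \tag{3.4}
$$

and $q_k\to1/\bar a$ when $k/n$ stays in a compact subset of $(0,1)$.

By (3.4), $|\sum_{k\le n-j}q_kq_{k+j}-\sum_{k\le n}q_k^2|\le Cjn^{1-\alpha}$. The covariances of $\delta(X_k)$ decay geometrically, so

$$
\widetilde\sigma_n^2=\sigma_n^2+O(n^{-\alpha}),\qquad \sigma_n^2\to\sigma_\infty^2:=\Gamma/\bar a^2. \tag{3.5}
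$$

The first lemma describes the last iterate. In it and in the next lemma, $p'\in(1,2]$ is any exponent with $a\in L^{p'}(\pi)$.

**Lemma 3.1.** *We have*

$$
\|J_k\|_2+\|\Delta_k\|_{p'}\le C\epsilon_k^{1/2},\qquad \|\Delta_k-J_k\|_{p'}\le C\epsilon_k^{3/2-1/p'},\qquad \mathbb E(|\Pi_{j,k}|^{p'}\mid\mathcal F_j)\le CG_{j,k}.
$$

*For fixed $\nu$, both $J_k/\sqrt{\epsilon_k}$ and $\Delta_k/\sqrt{\epsilon_k}$ converge in law to $\mathcal N(0,\Gamma/(2\bar a))$. Moreover, there is $\eta_0>0$ such that, for large $n$, $n/4\le k\le n/2$, $V\in\{J_{k-1},\Delta_{k-1}\}$ and all real $(u,v)\ne(0,0)$,*

$$
\mathbb P\big(|uV+v|\le\eta_0(n^{-\alpha/2}|u|+|v|)\big)\le1/8. \tag{3.6}
$$

The second lemma is the martingale representation.

**Lemma 3.2.** *There are martingale differences $\zeta_k,\eta_k$, $1\le k\le n$, which are functions of $(X_{k-1},X_k)$ and satisfy $|\eta_k|\le C(1+|a(X_k)|)$, such that the following holds with $D_k=\zeta_k+\eta_k\Delta_{k-1}$ and $M_k=\sum_{j\le k}D_j$.*

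*(i) $|S_n-n\beta_n-M_n|\le C$.*

*(ii) $D_k=-q_k(d_k+\xi_kJ_{k-1})+\varrho_k$, where $\|\varrho_k\|_{p'}\le C\epsilon_k^{3/2-1/p'}$. In particular $\|D_k+q_kd_k\|_{p'}\le C\epsilon_k^{1/2}$.*

*(iii) The variables $R_k=\sum_{j=k}^n\Pi_{k,j}$ and $R_k^\circ=\sum_{j=k+1}^n\eta_j\Pi_{k,j-1}$ satisfy*

$$
|R_k-R_k^\circ-q_k/\epsilon_k|\le C,\qquad \mathbb E(|R_k^\circ|\mid\mathcal F_k)\le C\epsilon_k^{-1/p'}.
$$

Part (i) and (3.5) imply

$$
\mathcal E_n=\sup_z\big|\mathbb P(M_n/\sqrt n\le z)-\Phi(z/\sigma_n)\big|+O(n^{-1/2}). \tag{3.7}
$$

By part (ii), $sD_k=t_kd_k+y_k$, where $y_k=y_k'+y_k''$ is the sum of the martingale differences

$$
y_k'=t_k\xi_kJ_{k-1},\qquad y_k''=s\varrho_k.
$$

Let $\mu,\mu',\mu''$ be the sums over $k\le n$ of $\mathbb E|\psi(y_k)|$, $\mathbb E|\psi(y_k')|$ and $\mathbb E|\psi(y_k'')|$, respectively. The identity $\psi(x+y)=\psi(x)+\psi(y)+(e^{\mathrm ix}-1)(e^{\mathrm iy}-1)$ and the moment bounds give

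$$
\sum_k\mathbb E|\psi(y_k)-\psi(y_k')|\le\mu''+2\sqrt{\mu'\mu''},\quad
\mu'\le C|s|^{p'}\sum_k\epsilon_k^{p'/2},\quad
\mu''\le C|s|^{p'}\sum_k\epsilon_k^{3p'/2-1}. \tag{3.8}
$$

The third lemma concerns the linear term. Put $L=\lceil n^\alpha\log^2n\rceil$ and

$$
\mathcal P_{j,k}f(x)=\mathbb E[e^{\mathrm is(W_k-W_j)}f(X_k)\mid X_j=x].
$$

**Lemma 3.3.** *There are $s_0,\rho_1\in(0,1)$ such that $\|\mathcal P_{j,k}f\|_\infty\le C\exp(-cs^2\sum_{l=j+1}^kq_l^2)\|f\|_\infty$ for $|s|\le s_0$. If $s^2L\le1$, then*

$$
\|\mathcal P_{j,k}f\|_\infty\le Ce^{-cs^2(k-j)}\|f\|_\infty,\qquad
\operatorname{osc}\mathcal P_{j,k}f\le C\rho_1^{k-j}\operatorname{osc}f+Cs^2e^{-cs^2(k-j)}\|f\|_\infty, \tag{3.9}
$$

$$
\Big|\mathbb Ee^{\mathrm isW_n}-\prod_{k=1}^n\varphi(t_k)\Big|\le C(n|s|^3+s^2)e^{-cns^2}. \tag{3.10}
$$

The last two lemmas treat high and low frequencies.

**Lemma 3.4.** *Let $a\in L^{p'}(\pi)$ with $2/(1+\alpha)<p'\le2$, and let $0<\tau<1-\alpha$. Then $|\mathbb Ee^{\mathrm isM_n}|\le C/n$ for $n^{\tau-1/2}\le|s|\le s_0$.*

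**Lemma 3.5.** *Let $\gamma,p,r$ be as in Theorem 2.1. Suppose that $a\in L^{p'}(\pi)$ and $\delta\in L^{r'}(\pi)$ for all $p'<p$ and $r'<r$. For every sufficiently small $\tau>0$ and all $|t|\le n^\tau$,*

$$
\big|\mathbb Ee^{\mathrm itM_n/\sqrt n}-e^{-\sigma_n^2t^2/2}(1+\Lambda_n(t))\big|\le Cn^{-1/2}|t|^3e^{-ct^2}+Cn^{-\gamma-\tau}.
$$

Lemmas 3.1–3.4 are proved in Appendix A, and Lemma 3.5 in Appendix B.

### 3.3. Proof of Theorem 2.3

We prove this theorem first because the main theorem uses (2.5). Let $B=\{n^{-\alpha/2}|a|+|\delta|>x\sqrt n\}$, and assume $\pi(B)>0$. For $k\in\mathcal I=[n/4,n/2]\cap\mathbb Z$, put $\mathbb P_k=\mathbb P(\cdot\mid X_k\in B)$. All $o(1)$ terms in the proof of (2.5) are uniform in $k$ and $x$.

*Step 1: the effect of conditioning.* By (2.1), fix $m\ge1$ such that $P^j(y,\cdot)\ge\pi/2$ for all $j\ge m$ and all $y$. Then $\mathbb P(X_k\in B)\ge\pi(B)/2$, and

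$$
\int_BP^m(y,dw)P(w,\cdot)\le K^2\pi(B)\pi\le2K^2\pi(B)P^{m+1}(y,\cdot).
$$

Hence

$$
\mathbb P_k(E)\le4K^2\,\mathbb P(E) \tag{3.11}
$$

for every $E\in\mathcal G=\sigma(X_j:j\le k-m\text{ or }j>k)$. One-step domination gives the same bound for $E\in\mathcal F_{k-1}$.

*Step 2: one visit to $B$ produces a large deviation.* Both $R_k$ and $\sum_{j=k}^n\Delta_j-R_k\Delta_k$ depend only on $X_{k+1},\dots,X_n$. Therefore

$$
S_n-n\beta_n=S'+S''-\epsilon_kR_k\{a(X_k)\Delta_{k-1}+\delta(X_k)\}, \tag{3.12}
$$

where $S'$ is $\mathcal G$-measurable and $S''=\sum_{k-m<j<k}\Delta_j+R_k(\Delta_{k-1}-\Delta_{k-m})$.

By Lemma 3.2(iii), $\epsilon_kR_k\to1/\bar a$ in probability. The variables $\Delta_j$ and $(\Delta_{k-1}-\Delta_{k-m})/\epsilon_k$ are bounded in $L^1$. So $S''$ and the last term of (3.12) are tight under $\mathbb P$. By (3.11), $S''$ is also tight under $\mathbb P_k$, and $\epsilon_kR_k\to1/\bar a$ under $\mathbb P_k$. Domination and (3.6) give

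$$
\mathbb P_k\big(|a(X_k)\Delta_{k-1}+\delta(X_k)|\le\eta_1x\sqrt n\big)\le2K\sup_{w\in B}\mathbb P\big(|a(w)\Delta_{k-1}+\delta(w)|\le\eta_1x\sqrt n\big)\le\tfrac18
$$

for some $\eta_1>0$. Here we use (3.6) with $1/(16K)$ in place of $1/8$; its proof allows any fixed positive number.

Let $c_1=\eta_1/(8\bar a)$ and $E=\{|S_n-n\beta_n|>c_1x\sqrt n\}$. If $\mathbb P(E)\ge1/(32K^2)$, then (2.5) holds. Otherwise (3.12) and (3.11) give $\mathbb P_k(|S'|>2c_1x\sqrt n)\le1/8+o(1)$. With $\mathbb P_k$-probability at least $7/8-o(1)$, the last term of (3.12) exceeds $4c_1x\sqrt n$ in modulus. Thus $\mathbb P_k(E)\ge1/2$ for all $k\in\mathcal I$.

*Step 3: averaging over the visit time.* Let $f=|\mathcal I|^{-1}\sum_{k\in\mathcal I}1_B(X_k)/\mathbb P(X_k\in B)$. For $j\ne k$ in $\mathcal I$ we have $\mathbb P(X_j\in B,X_k\in B)\le K^2\pi(B)^2$. Hence

$$
\tfrac14\le(\mathbb E[f1_E])^2\le\mathbb P(E)\,\mathbb Ef^2\le C\,\mathbb P(E)\Big(1+\frac1{n\pi(B)}\Big).
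$$

Together with (3.5), this proves (2.5).

*Step 4: the criterion for asymptotic normality.* Put $p=2/(1+\alpha)$. If $\mathcal E_n\to0$, then (2.5) gives, for every large fixed $x$,

$$
\limsup_{y\to\infty}y^p\pi(|a|>y)=x^p\limsup_{n\to\infty}n\,\pi(|a|>xn^{1/p})\le Cx^p\Phi(-cx).
$$

Letting $x\to\infty$ proves necessity.

Conversely, suppose $\pi(|a|>y)=o(y^{-p})$. Domination and integration of the tail show that, for every $\eta>0$,

$$
\mathbb E(|\psi(z\xi_k)|\mid\mathcal F_{k-1})\le\eta|z|^p+C_\eta z^2\qquad(z\in\mathbb R).
$$

For fixed $t$, it follows that $\mu'\le C\eta+C_\eta n^{-\alpha}$, so $\mu'\to0$. At $p'=p$, the bound for $\mu''$ in (3.8) would be $O(n^{-\alpha(p-1)}+n^{-p/2}\log n)$. Choosing $p'<p$ close to $p$ therefore gives $\mu''\to0$. By (3.8), (3.2) and (3.10),

$$
\mathbb Ee^{\mathrm isM_n}=\prod_k\varphi(t_k)+o(1)\to e^{-\sigma_\infty^2t^2/2}.
$$

Now apply (3.7). ∎

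### 3.4. Proof of the main theorem

Clearly (ii) implies (i). Note that $2/(1+\alpha)<p<2$.

Condition (2.3) is equivalent to the same condition for $(\xi^*,d^*)$. Given (2.3) with $r=3$, condition (2.4) is also equivalent to its version for $d^*$. Indeed, $|d_1^3-\delta(X_1)^3|\le C(1+\delta(X_1)^2)$, and changing the truncation level by a bounded amount costs $O(1)$.

**(iii) implies (ii).** Integration of the tail gives $\mathbb E|\psi(z\xi^*)|\le C|z|^p$. We also have $|\varphi(u)-1+\Gamma u^2/2|\le C|u|^r$. For $r<3$, this holds because the left side is at most $C\,\mathbb E\min(|ud^*|^2,|ud^*|^3)$. For $r=3$, the left side is at most

$$
|u|^3\big|\mathbb E[(d^*)^3;|d^*|\le1/|u|]\big|+C\,\mathbb E\min(|ud^*|^2,|ud^*|^4)\le C|u|^3.
$$

Since $\sum_k\mathbb E|J_{k-1}|^p\le Cn^{1-\alpha p/2}$, we obtain

$$
|\Lambda_n^{(1)}(t)|\le Cn^{-\gamma}|t|^r,\qquad|\Lambda_n^{(2)}(t)|\le Cn^{-\gamma}|t|^p. \tag{3.13}
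$$

Apply Esseen's inequality to $M_n/\sqrt n$ and $\Phi(\cdot/\sigma_n)$ with $T=s_0\sqrt n$, and split the integral into three ranges.

- On $|t|\le1/n$, both transforms are $1+O(|t|)$, because Lemma 3.2(ii) gives $\mathbb E|M_n|\le C\sqrt n$. This range contributes $O(1/n)$.
- On $1/n<|t|\le n^\tau$, Lemma 3.5 and (3.13) give a contribution $O(n^{-\gamma})$.
- On $n^\tau<|t|\le T$, Lemma 3.4 gives a contribution $O(n^{-1}\log n)$.

These bounds are uniform in $\nu$, so (3.7) proves (ii).

**(i) implies (iii).** Take $x=A\sqrt{\log n}$ in (2.5), with $A$ large. The left side is at most $2\mathcal E_n+2\Phi(-cx)=O(n^{-\gamma})$. Hence

$$
\pi\big(n^{-\alpha/2}|a|+|\delta|>A\sqrt{n\log n}\big)=O(n^{-1-\gamma}).
$$

This is (2.3) up to logarithms. In particular $a\in L^{p'}(\pi)$ and $\delta\in L^{r'}(\pi)$ for all $p'<p$ and $r'<r$, so Lemma 3.5 applies. We now use that lemma to remove the logarithms.

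For $w\in C_c^\infty(\mathbb R)$, the functions $z\mapsto\int w(t)e^{\sigma_n^2t^2/2}e^{\mathrm itz}dt$ have total variation bounded in $n$. By (i), (3.7) and integration by parts, their expectations under the law of $M_n/\sqrt n$ and under $\mathcal N(0,\sigma_n^2)$ differ by $O(n^{-\gamma})$. Lemma 3.5 then gives

$$
\int w(t)\Lambda_n(t)\,dt=O(n^{-\gamma}). \tag{3.14}
$$

The two parts of $\Lambda_n$ could cancel in this integral. To rule this out, we eliminate the quadratic term. Since $\cos2y-1-4(\cos y-1)=2(1-\cos y)^2$,

$$
\operatorname{Re}\{\Lambda_n(2t)-4\Lambda_n(t)\}=2\sum_{k=1}^n\mathbb E\big(1-\cos(tY_k/\sqrt n)\big)^2.
$$

Fix a nonzero $w\ge0$ supported in $(1,2)$. The function $y\mapsto\int w(t)(1-\cos ty)^2dt$ is continuous, is positive for $y\neq0$, and tends to $\frac32\int w$ at infinity. It is thus bounded away from zero on $|y|\ge1$. Applying (3.14) to $w$ and to $w(\cdot/2)$ yields

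$$
\sum_{k=1}^n\mathbb P(|Y_k|>\sqrt n)=O(n^{-\gamma}).
$$

For $n/4\le k\le n/2$ and a large constant $A$, (3.4) and (3.6) give

$$
\mathbb P(|Y_k|>\sqrt n)\ge\tfrac78\,\mathbb P\big(n^{-\alpha/2}|\xi^*|+|d^*|>A\sqrt n\big).
$$

The last probability is therefore $O(n^{-1-\gamma})$. Since $1+\gamma=p(1+\alpha)/2=r/2$, this proves (2.3).

Finally, let $\gamma=1/2$. The bound on $\Lambda_n^{(2)}$ in (3.13) uses only (2.3), so $\int w\operatorname{Im}\Lambda_n^{(1)}=O(n^{-1/2})$. For $|u|\le C/\sqrt n$, Taylor's formula and (2.3) give

$$
\operatorname{Im}\varphi(u)=\mathbb E(\sin ud^*-ud^*)=-\frac{u^3}6\,\mathbb E[(d^*)^3;|d^*|\le\sqrt n]+O(n^{-3/2}).
$$

Now $n^{-1}\sum_kq_k^3\to\bar a^{-3}$ and $\int t^3w(t)\,dt>0$. Hence $\mathbb E[(d^*)^3;|d^*|\le\sqrt n]$ is bounded in $n$. The tail bound extends this to all truncation levels, which proves (2.4). ∎

### 3.5. Proof of Theorem 2.4

We claim that, for every fixed $t$,

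$$
n^\gamma\Lambda_n(t)\to-\omega\sigma_\infty^p|t|^p. \tag{3.15}
$$

The assumption on $\delta$ gives $\varphi(u)-1+\Gamma u^2/2=o(|u|^r)$, so $\Lambda_n^{(1)}(t)=o(n^{-\gamma})$. The $k$th summand of $\Lambda_n^{(2)}(t)$ is $O(n^{-1-\gamma}(k/n)^{-\alpha p/2})$. By dominated convergence, it suffices to evaluate this summand when $k/n\to u\in(0,1)$.

Put $y=t_k\xi^*J_{k-1}$. For $\eta,A>0$,

$$
\mathbb E\big[|\psi(y)||e^{\mathrm it_kd^*}-1|\big]\le\eta\,\mathbb E|\psi(y)|+4A\,\mathbb P(|t_kd^*|>\eta)+4\,\mathbb E[|y|;|y|>A].
$$

The right side is at most $n^{-1-\gamma}\{C\eta+o(1)+CA^{1-p}\}$. We may therefore omit the factor $e^{\mathrm it_kd^*}$.

The functions $f_n(z)=n^{1+\gamma}\mathbb E\psi(t_k\sqrt{\epsilon_k}\,z\xi^*)$ satisfy $|f_n'(z)|\le C|z|^{p-1}$. By Lemma 3.1, the variables $J_{k-1}/\sqrt{\epsilon_k}$ are bounded in $L^2$ and converge in law to $Z\sim\mathcal N(0,\Gamma/(2\bar a))$. They can thus be coupled to converge in $L^p$, and $\mathbb Ef_n(J_{k-1}/\sqrt{\epsilon_k})=\mathbb Ef_n(Z)+o(1)$. The last expectation is real by symmetry. As $z\to0$,

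$$
\mathbb E(1-\cos z\xi^*)=\int_0^\infty\sin x\;\mathbb P(|z\xi^*|>x)\,dx\sim c_aC_p|z|^p .
$$

Consequently

$$
\mathbb Ef_n(Z)\to-c_aC_p|t|^p\,\bar a^{-p}\epsilon_0^{p/2}u^{-\alpha p/2}\,\mathbb E|Z|^p.
$$

Integration over $u\in(0,1)$ proves (3.15).

The function $\Psi_p$ vanishes at infinity. Its derivative is bounded, and is integrable because $|t|^pe^{-t^2/2}$ and its derivative lie in $L^2(\mathbb R)$. The transform of $\Phi-\omega n^{-\gamma}\Psi_p$ is $e^{-t^2/2}(1-\omega n^{-\gamma}|t|^p)$. Repeat the smoothing argument of Section 3.4 with this function and the variable $M_n/(\sigma_n\sqrt n)$. By (3.13), (3.15) and dominated convergence, the error is $o(n^{-\gamma})$. Lemma 3.2(i) and (3.5) transfer the expansion to $T_n$. ∎

### 3.6. Proof of Proposition 2.5

Let $(V_k)$ be a nonnegative stationary sequence with mean below one. Let $(\varsigma_k)$ be independent symmetric signs, independent of $(V_k)$. Set

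$$
a(X_k)=(1-V_k)/\epsilon_0,\qquad b(X_k)=\varsigma_k,\qquad\theta_0=1.
$$

Then $\theta^*=0$, $\Gamma=1$, $\kappa=0$ and $1-\epsilon_ka(X_k)\ge k^{-\alpha}V_k\ge0$. Conditionally on $(V_k)$, the variable $S_n-\sum_{j=1}^n\Pi_{0,j}$ is symmetric. Hence, for $l\le n$ and $y>0$,

$$
\mathcal E_n\ge\frac12\,\mathbb P\Big(\prod_{k=1}^lk^{-\alpha}V_k>y\Big)-\Phi\Big(-\frac y{\widetilde\sigma_n\sqrt n}\Big). \tag{3.16}
$$

For (i), let $(\chi_k)$ be independent Pareto variables of index $p$, scaled to have mean $1/(2m)$. Put $X_k=(\chi_{k-m+1},\dots,\chi_k,\varsigma_k)$ and $V_k=\chi_{k-m+1}+\dots+\chi_k$. With $l=m$, the product in (3.16) is at least $c\chi_1^m$. Take $y=A\sqrt{n\log n}$ with $A$ large.

For (ii), let $V_k$ keep its previous value with probability $1/2$, and otherwise be redrawn from the exponential law with mean $1/2$. Put $X_k=(V_k,\varsigma_k)$. The event $V_1=\dots=V_l\ge l$ has probability at least $e^{-3l}$, and on it the product is at least $l^{(1-\alpha)l}$. Take $y=n$ and $l=\lceil A\log n/\log\log n\rceil$ with $A$ large. ∎

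## Appendix A. Proofs of the preliminary lemmas

### A.1. Proof of Lemma 3.1

*Moments.* Orthogonality and (3.3) give $\|J_k\|_2\le C\epsilon_k^{1/2}$. Put

$$
B_k=v_h(X_k)\Delta_k+v_\delta(X_k),\qquad H_k=\Delta_k-J_k-\epsilon_kB_k.
$$

Substitution in the recursion gives $H_k=(1-\bar a\epsilon_k)H_{k-1}-\epsilon_k\xi_k\Delta_{k-1}+E_k$, where

$$
E_k=\{(1-\bar a\epsilon_k)\epsilon_{k-1}-\epsilon_k\}B_{k-1}-\epsilon_kv_h(X_k)(\Delta_k-\Delta_{k-1}).
$$

Let $\Theta_k=1+\max_{j\le k}\epsilon_j^{-1/2}\|\Delta_j\|_{p'}$. By domination, $\Theta_k$ is finite, $\|B_k\|_{p'}\le C\Theta_{k-1}$ and $\|E_k\|_{p'}\le C\epsilon_k^2\Theta_{k-1}$. Solve the recursion for $H_k$, and use the von Bahr–Esseen inequality and (3.3):

$$
\|\Delta_k-J_k\|_{p'}\le C\Theta_{k-1}\Big\{\epsilon_k+G_{0,k}+\Big(\sum_{j\le k}\epsilon_j^{3p'/2}G_{j,k}\Big)^{1/p'}+\sum_{j\le k}\epsilon_j^2G_{j,k}\Big\}\le C\Theta_{k-1}\epsilon_k^{3/2-1/p'}.
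$$

Thus $\epsilon_k^{-1/2}\|\Delta_k\|_{p'}\le C+C\epsilon_k^{1-1/p'}\Theta_{k-1}$. Since $p'>1$, the sequence $\Theta_k$ is bounded. This proves the first two estimates.

*Products.* Let $w_k=1-p'\epsilon_kv_h$, which takes values in $[1/2,3/2]$ for large $k$. We use $|1-x|^{p'}\le1-p'x+C|x|^{p'}$ and $Pa+Pv_h=\bar a+v_h$. For large $k$, they give

$$
P\big(|1-\epsilon_ka|^{p'}w_k\big)\le1-p'\epsilon_k(\bar a+v_h)+C\epsilon_k^{p'}\le(1-\bar a\epsilon_k)w_{k-1}.
$$

Iteration proves the third estimate. Domination controls the finitely many early factors.

*Limit laws.* Write $J_k/\sqrt{\epsilon_k}=\sum_jc_jd_j$. Then $\max_j|c_j|\to0$, and $\sum_jc_j^2\to1/(2\bar a)$ by (3.3). The function $x\mapsto\mathbb E_xd_1^2$ is bounded with $\pi$-mean $\Gamma$. By (2.1), the sum of conditional variances therefore tends to $\Gamma/(2\bar a)$ in $L^2$. Domination gives the conditional Lindeberg condition. The martingale central limit theorem [10, Corollary 3.1] gives the limit for $J_k$, and $\|\Delta_k-J_k\|_{p'}=o(\sqrt{\epsilon_k})$ gives it for $\Delta_k$.

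For a nondegenerate normal variable $Z$, we have $\sup_{|u|+|v|=1}\mathbb P(|uZ+v|\le\eta)\to0$ as $\eta\to0$. To see this, treat $|u|\ge\sqrt\eta$ and $|u|<\sqrt\eta$ separately. Convergence in law to $Z$ is uniform over intervals, and $\epsilon_{k-1}\asymp n^{-\alpha}$ for $n/4\le k\le n/2$. This proves (3.6), with any fixed positive number in place of $1/8$. ∎

### A.2. Proof of Lemma 3.2

Define bounded functions by $U_n=1$, $V_n=0$ and

$$
U_{k-1}=1+P\{(1-\epsilon_ka)U_k\},\qquad V_{k-1}=P(V_k-\epsilon_k\delta U_k).
$$

Write $\partial_kf=f(X_k)-Pf(X_{k-1})$, and set

$$
\eta_k=\partial_k\{(1-\epsilon_ka)U_k\},\qquad\zeta_k=\partial_k(V_k-\epsilon_k\delta U_k).
$$

The process $\sum_{j=0}^{k-1}\Delta_j+U_k(X_k)\Delta_k+V_k(X_k)$ has increments $D_k$. Therefore

$$
S_n=M_n+(U_0(X_0)-1)\Delta_0+V_0(X_0). \tag{A.1}
$$

Put $u_k=U_k-q_k/\epsilon_k+q_kv_h$ and $z_k=V_k+q_kv_\delta$, so that $u_n=\epsilon_nv_h$ and $z_n=\epsilon_nv_\delta$. Then

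$$
\begin{aligned}
(1-\epsilon_ka)U_k&=(1-\bar a\epsilon_k)q_k/\epsilon_k-q_k(h+v_h)+u_k+\epsilon_ka(q_kv_h-u_k),\\
V_k-\epsilon_k\delta U_k&=-q_k(\delta+v_\delta)+z_k+\epsilon_k\delta(q_kv_h-u_k).
\end{aligned} \tag{A.2}
$$

The first line and (3.4) give $u_{k-1}=P\{(1-\epsilon_ka)u_k\}+O(\epsilon_k)$ in the supremum norm. The product bound of Lemma 3.1 and (3.3) then show that $\|u_k\|_\infty\le C$.

Returning to (A.2), we find $u_{k-1}=Pu_k+O(\epsilon_k)$ and $z_{k-1}=Pz_k+O(\epsilon_k)$. By (2.1),

$$
\operatorname{osc}u_k+\operatorname{osc}z_k\le C\sum_{j\ge k}\rho^{j-k}\epsilon_j\le C\epsilon_k. \tag{A.3}
$$

Since $\pi\delta=0$,

$$
\pi V_{k-1}-\pi V_k=-\epsilon_k\pi(\delta U_k)=\kappa\epsilon_kq_k+O(\epsilon_k^2).
$$

Summing and using $\alpha>1/2$ gives $\pi V_0=n\beta_n+O(1)$. With (A.1) and (A.3), this proves (i).

The operation $\partial_k$ annihilates constants, so (A.2) and (A.3) give

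$$
|\eta_k+q_k\xi_k|\le C\epsilon_k(1+|a(X_k)|),\qquad|\zeta_k+q_kd_k|\le C\epsilon_k(1+|\delta(X_k)|).
$$

Part (ii) follows from these bounds, domination and Lemma 3.1, because

$$
\varrho_k=(\zeta_k+q_kd_k)+(\eta_k+q_k\xi_k)\Delta_{k-1}-q_k\xi_k(\Delta_{k-1}-J_{k-1}).
$$

Finally, the process $\sum_{l=k}^{j-1}\Pi_{k,l}+\Pi_{k,j}U_j(X_j)$, $j\ge k$, has increments $\eta_j\Pi_{k,j-1}$. Hence $R_k=U_k(X_k)+R_k^\circ$. The conditional von Bahr–Esseen inequality gives

$$
\mathbb E(|R_k^\circ|^{p'}\mid\mathcal F_k)\le C\sum_{j>k}G_{k,j-1}\le C/\epsilon_k.
$$

This proves (iii). ∎

### A.3. Proof of Lemma 3.3

Let $Q_uf(x)=\mathbb E_x[e^{\mathrm iud_1}f(X_1)]$, so that $\mathcal P_{j,k}=Q_{t_{j+1}}\cdots Q_{t_k}$. The seminorm $[f]=\sup_{j\ge0}\rho^{-j}\operatorname{osc}P^jf$ is equivalent to $\operatorname{osc}f$, and $[Pf]\le\rho[f]$.

Domination and $\mathbb E_xd_1=0$ give $\|Q_u-P\|\le C|u|$ and $\|Q_u1-1\|_\infty\le Cu^2$. Put $\rho_1=(1+\rho)/2$. Splitting $f$ into $\pi f$ and $f-\pi f$, we obtain, for small $u$,

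$$
|\pi Q_uf-\varphi(u)\pi f|\le C|u|[f],\qquad[Q_uf]\le\rho_1[f]+Cu^2|\pi f|. \tag{A.4}
$$

Also $|\varphi(u)|\le1-\Gamma u^2/3$ for small $u$. Fix a sufficiently small $c_0>0$. By (A.4), $Q_u$ contracts the equivalent norm $|\pi f|+c_0[f]$ by the factor $1-\Gamma u^2/4$, for all small $u$. This proves the first assertion.

If $s^2L\le1$, then (3.4) gives $s^2\sum_{l=j+1}^kq_l^2\ge cs^2(k-j)-C$. This proves the first bound of (3.9). Iterating the second inequality of (A.4) proves the other.

Let $g_k=\mathcal P_{k,n}1$. Then $\operatorname{osc}g_k\le Cs^2e^{-cs^2(n-k)}$, and (A.4) gives

$$
\pi g_{k-1}=\varphi(t_k)\,\pi g_k+O\big(|s|^3e^{-cs^2(n-k)}\big).
$$

Multiply by $\prod_{l<k}\varphi(t_l)=O(e^{-cs^2k})$ and sum over $k$. Since $\mathbb Ee^{\mathrm isW_n}=\nu g_0$, we obtain (3.10). ∎

### A.4. Proof of Lemma 3.4

*Step 1: one window.* Let $\ell=\lceil A/s^2\rceil$, with $A$ a large constant. Let $n/4\le u<v=u+\ell\le n/2$ and $\mathcal G=\sigma(X_j:j\le u\text{ or }j\ge v)$. We claim that

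$$
\mathbb E\big|\mathbb E(e^{\mathrm isM_n}\mid\mathcal G)\big|\le1/4. \tag{A.5}
$$

For $k>v$, the variable $\Delta_{k-1}-\Pi_{v,k-1}\Delta_v$ is $\mathcal G$-measurable. Thus, up to a $\mathcal G$-measurable summand, $M_n$ equals

$$
(W_v-W_u)+\sum_{k=u+1}^v(D_k+q_kd_k)+(\Delta_v-\Delta_u)R_v^\circ. \tag{A.6}
$$

The middle term has $L^1$ norm at most

$$
C\ell^{1/p'}\epsilon_n^{1/2}\le C\sqrt\ell\,n^{1/p'-(1+\alpha)/2}=o(\sqrt\ell).
$$

Summation by parts gives $\sum_{k=u+1}^v\epsilon_k\delta(X_k)=\sum_{k=u+1}^v\epsilon_kd_k+O(\epsilon_n)$. The recursion then gives $\|\Delta_v-\Delta_u\|_1\le C(\epsilon_n\sqrt\ell+\ell\epsilon_n^{3/2})$. By Lemma 3.1 this norm is also at most $C\epsilon_n^{1/2}$. Using the first bound when $\ell\epsilon_n\le1$ and the second otherwise, we get $\|\Delta_v-\Delta_u\|_1\le C\epsilon_n\sqrt\ell$. By Lemma 3.2(iii), the last term of (A.6) has $L^1$ norm at most $C\epsilon_n^{1-1/p'}\sqrt\ell=o(\sqrt\ell)$.

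Since $s^2\ell\le A+1$, the left side of (A.5) is at most $\mathbb E|\mathbb E(e^{\mathrm is(W_v-W_u)}\mid X_u,X_v)|+o(1)$. This expectation equals $\mathbb E[e^{\mathrm is(W_v-W_u)}f(X_u,X_v)]$ for some $f$ of modulus one. Conditioning on $X_u$ and applying Lemma 3.3 bounds it by $Ce^{-cA}$. This proves (A.5).

*Step 2: many windows.* Put $H=\lceil n^{1-\tau}\rceil$, so that $\ell\le H$ for large $n$. Let $D_k'=D_k$ for $k\le H$, and

$$
D_k'=D_k-\eta_k\Pi_{k-H,k-1}\Delta_{k-H}\qquad(k>H).
$$

Then $D_k'$ depends only on the $X_j$ with $k-H\le j\le k$. By Lemma 3.1, the sum $M_n'=\sum_kD_k'$ satisfies

$$
\mathbb E|M_n-M_n'|\le Cn\exp(-cn^{1-\alpha-\tau}). \tag{A.7}
$$

Choose $m\ge cn^\tau$ windows $(u_i,u_i+\ell)$ in $[n/4,n/2]$, with $u_{i+1}=u_i+5H$. Each $D_k'$ involves at most one window. Given all coordinates outside the windows, the windows are independent Markov bridges. Therefore

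$$
|\mathbb Ee^{\mathrm isM_n'}|\le\mathbb E\prod_{i=1}^m\phi_i,\qquad\phi_i=\big|\mathbb E(e^{\mathrm isM_n'}\mid\mathcal G_i)\big|,
$$

where $\mathcal G_i$ is generated by the coordinates outside the $i$th window.

The variable $\phi_i\in[0,1]$ depends only on the coordinates in $[u_i-H,u_i+2H]$. By (A.5) and (A.7), $\mathbb E\phi_i\le1/4+o(1)$. By (2.1), $\mathbb E(\phi_i\mid\mathcal F_{u_i-3H})\le1/2$. Successive conditioning gives $|\mathbb Ee^{\mathrm isM_n'}|\le2^{-m}$, and (A.7) completes the proof. ∎

## Appendix B. Proof of Lemma 3.5

Take $p'=p-\tau$ and $r'=r-\tau$, with $\tau$ small. In particular $2\tau<1-\alpha$, so $s^2L\le1$ for $|t|\le n^\tau$.

Write $O^*(n^{-u})$ for a quantity that is $O(n^{-u+A\tau})$ uniformly in $|t|\le n^\tau$, with $A$ independent of $\tau$. Call it *negligible* if $u>\gamma$ and $u$ does not depend on $\tau$. A finite sum of negligible terms is $O(n^{-\gamma-\tau})$ once $\tau$ is small enough.

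By (3.8),

$$
\mu'=O^*(n^{-\gamma}),\qquad\mu''=O^*\big(n^{-\gamma-\alpha(p-1)}\big)+O^*\big(n^{-p/2}\big),\qquad\mu=O^*(n^{-\gamma}). \tag{B.1}
$$

Since $p>1\ge2\gamma$, both $\mu''$ and $\sqrt{\mu'\mu''}$ are negligible.

**Step 1: the linear term.** We have $\Lambda_n^{(1)}=O(n|s|^{r'})=O^*(n^{-\gamma})$ and

$$
\prod_k\varphi(t_k)=\exp\{-\sigma_n^2t^2/2+\Lambda_n^{(1)}(t)+O(ns^4)\}.
$$

Hence (3.10) gives, up to a negligible term,

$$
\mathbb Ee^{\mathrm isW_n}=e^{-\sigma_n^2t^2/2}\big(1+\Lambda_n^{(1)}(t)\big)+O\big(n^{-1/2}|t|^3e^{-ct^2}\big). \tag{B.2}
$$

**Step 2: replacing one increment at a time.** Let $g_k=\mathcal P_{k,n}1$ and $\bar g_k=\pi g_k$. By (3.9), $|\bar g_k|\le Ce^{-cs^2(n-k)}$ and $\operatorname{osc}g_k\le Cs^2$. Telescoping $\mathbb E[e^{\mathrm isM_k}g_k(X_k)]$ gives

$$
\mathbb Ee^{\mathrm isM_n}-\mathbb Ee^{\mathrm isW_n}=\sum_{k=1}^n\mathbb E\big[e^{\mathrm isM_{k-1}}(e^{\mathrm iy_k}-1)e^{\mathrm it_kd_k}g_k(X_k)\big].
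$$

Replacing $g_k(X_k)$ by $\bar g_k$ costs at most $Cs^2\sum_k\mathbb E|y_k|=O^*(n^{-(1+\alpha)/2})$, which is negligible. Now use (3.1), $\mathbb E(y_k\mid\mathcal F_{k-1})=0$, (3.8) and (B.1). Up to negligible terms, the difference equals $I_1+I_2+I_3$, where

$$
\begin{aligned}
I_1&=\mathrm i\sum_k\bar g_k\,\mathbb E\big[e^{\mathrm isM_{k-1}}y_k''(e^{\mathrm it_kd_k}-1)\big],\\
I_2&=\mathrm i\sum_k\bar g_k\,\mathbb E\big[e^{\mathrm isM_{k-1}}y_k'(e^{\mathrm it_kd_k}-1)\big],\\
I_3&=\sum_k\bar g_k\,\mathbb E\big[e^{\mathrm isM_{k-1}}\psi(y_k')e^{\mathrm it_kd_k}\big].
\end{aligned}
$$

Put $\lambda'=\min\{1,r'(1-1/p')\}$. Its value at $\tau=0$ is $\lambda=\min\{1,1+2\gamma-\alpha\}$. Since $|e^{\mathrm ix}-1|\le2|x|^{\lambda'}$, domination gives

$$
\mathbb E\big(|e^{\mathrm it_kd_k}-1|^{p'/(p'-1)}\,\big|\,\mathcal F_{k-1}\big)^{1-1/p'}\le C|s|^{\lambda'}. \tag{B.3}
$$

**Step 3: $I_1$ is negligible.** Hölder's inequality, (B.3) and Lemma 3.2(ii) give

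$$
I_1=O^*\big(n^{(1-\lambda)/2-\alpha(3/2-1/p)}\big).
$$

If $\lambda<1$, the exponent equals $-\gamma-\alpha(1-1/p)$. If $\lambda=1$, we need

$$
\alpha\Big(\frac32-\frac1p\Big)-\frac{p(1+\alpha)}2+1>0.
$$

The left side is concave in $p$. It equals $1/2$ at $p=1$ and $(2\alpha-1)(3-\alpha)/6>0$ at $p=3/(1+\alpha)$. It is therefore positive throughout our range.

**Step 4: cancellation in $I_2$.** We claim that, for $\|f\|_\infty\le1$ and $u=\max(k-L,0)$,

$$
\big|\mathbb E[e^{\mathrm isM_k}J_kf(X_k)]\big|\le C(|s|+\epsilon_k)\big(e^{-cs^2k}+\sqrt\mu\big)+C\Big(\epsilon_k\sum_{j=u+1}^k\mathbb E|\psi(y_j)|\Big)^{1/2}+\frac Cn. \tag{B.4}
$$

First replace $J_k$ by $J_k-\bar\Pi_{u,k}J_u$. This costs at most $Ce^{-c\log^2n}\le C/n$. Next replace $M_k-M_u$ by $W_k-W_u$ in the exponent. By Cauchy–Schwarz and (3.2), this costs at most the second term of (B.4).

What remains is $\mathbb E[e^{\mathrm isM_u}F(X_u)]$, where

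$$
F=-\sum_{j=u+1}^k\epsilon_j\bar\Pi_{j,k}\,\mathcal P_{u,j-1}f_j,\qquad f_j(x)=\mathbb E_x\big[d_1e^{\mathrm it_jd_1}(\mathcal P_{j,k}f)(X_1)\big].
$$

Since $\mathbb E_xd_1=0$, (3.9) gives $\|f_j\|_\infty\le C(|s|+\rho_1^{k-j})$. Hence $\|F\|_\infty\le C(|s|+\epsilon_k)$. By (3.2) and (3.9),

$$
|\mathbb E[e^{\mathrm isM_u}F(X_u)]|\le C\|F\|_\infty\big(e^{-cs^2u}+\sqrt\mu\big).
$$

As $s^2L\le1$, this proves (B.4).

Apply (B.4) at time $k-1$ to the function $x\mapsto\mathbb E_x[\xi_1(e^{\mathrm it_kd_1}-1)]$, whose supremum norm is at most $C|s|^{\lambda'}$ by (B.3). By Cauchy–Schwarz, the second terms of (B.4) sum over $k$ to at most $C(n^{1-\alpha}L\mu)^{1/2}$. Using the decay of $\bar g_k$ and (B.1), we obtain

$$
|I_2|\le Cn^{-\lambda'/2}|t|^{2+\lambda'}e^{-ct^2}+O^*\big(n^{-(\lambda+\gamma)/2}\big)+O^*\big(n^{-\lambda/2-(\alpha-1/2)}\big).
$$

If $\gamma<1/2$, then $\lambda>2\gamma$ and $I_2$ is negligible. If $\gamma=1/2$, then $\lambda'=\lambda=1$ for small $\tau$, and $I_2=O(n^{-1/2}|t|^3e^{-ct^2})$ up to a negligible term.

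**Step 5: decoupling $I_3$.** Define

$$
F_k(x,z)=\mathbb E_x[\psi(t_kz\xi_1)e^{\mathrm it_kd_1}],\qquad\bar F_k(z)=\int F_k(x,z)\,\pi(dx).
$$

Then

$$
I_3=\sum_k\bar g_k\,\mathbb E[e^{\mathrm isM_{k-1}}F_k(X_{k-1},J_{k-1})],\qquad\Lambda_n^{(2)}(t)=\sum_k\mathbb E\bar F_k(J_{k-1}).
$$

Domination gives

$$
|F_k(x,z)|\le C|sz|^{p'},\qquad|\partial_zF_k(x,z)|\le C|s|^{p'}|z|^{p'-1}. \tag{B.5}
$$

Put $\varpi_k=|s|^{p'}\epsilon_k^{p'/2}$, so that $\sum_k\varpi_k=O^*(n^{-\gamma})$. The indices $k\le2L$ contribute $O^*(n^{-\gamma-(1-\alpha)(1-\alpha p/2)})$ to both sums, which is negligible. For $k>2L$ we make three replacements.

1. Replace $e^{\mathrm isM_{k-1}}$ by $e^{\mathrm isM_{k-2L}}$. By (3.2), their difference has second moment at most $C(Ls^2+\mu)$. By (B.5) and Hölder's inequality with exponents $2/p'$ and $2/(2-p')$, the cost is at most $C\varpi_k(Ls^2+\mu)^{1-p'/2}$.

2. With $l=\lceil\log^2n\rceil$, replace $J_{k-1}$ by $J^\circ=-\sum_{j=k-L+1}^{k-l}\epsilon_j\bar\Pi_{j,k-1}d_j$. Since $\|J_{k-1}-J^\circ\|_2\le C\epsilon_k\sqrt l$, (B.5) bounds the cost by $C\varpi_k\sqrt{l\epsilon_L}$. The same bound holds for this replacement in $\mathbb E\bar F_k(J_{k-1})$.

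3. By (2.1), the joint law of $(X_0,\dots,X_{k-2L})$, $(X_{k-L},\dots,X_{k-l})$ and $X_{k-1}$ has density $1+O(\rho^l)$ with respect to the product of its first two marginals and $\pi$. Passing to this product law costs at most $C\varpi_k\rho^l$.

Because $p<2$, each of these costs is negligible after summation over $k$. Thus, up to negligible terms,

$$
I_3=\sum_{k>2L}\bar g_k\,\mathbb Ee^{\mathrm isM_{k-2L}}\;\mathbb E\bar F_k(J_{k-1}).
$$

Finally, $\mathbb E[e^{\mathrm isW_k}g_k(X_k)]=\mathbb Ee^{\mathrm isW_n}$. Hence (3.2), (B.1) and (B.2) give

$$
\bar g_k\,\mathbb Ee^{\mathrm isM_{k-2L}}=\mathbb Ee^{\mathrm isW_n}+O\big(\sqrt\mu+|s|\sqrt L\big)=e^{-\sigma_n^2t^2/2}+O^*\big(n^{-\gamma/2}\big)+O^*\big(n^{-(1-\alpha)/2}\big).
$$

Since $\sum_k|\mathbb E\bar F_k(J_{k-1})|=O^*(n^{-\gamma})$, the difference $I_3-e^{-\sigma_n^2t^2/2}\Lambda_n^{(2)}(t)$ is negligible. Combining this with (B.2) and Steps 2–4 proves the lemma. ∎
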